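\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp threshold for EFR in localized feedback control]{A Sharp Threshold for Evolve-Filter-Relax Regularization in Localized Feedback Control of the Periodic Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much filtering a finite element simulation needs for a localized feedback control to remain effective at arbitrarily high Reynolds numbers. We consider the periodic Navier-Stokes equations in two and three dimensions, a smooth desired state that flushes the domain through a connected control region, and smooth initial data close to that state. We construct an explicit feedback law, independent of the viscosity $\nu$ and of the mesh, that achieves any prescribed decay rate for all small $\nu\ge0$. We then discretize with Taylor-Hood elements on quasi-uniform unstructured meshes of size $h$, the EMAC convection form, the midpoint rule with $\dt\le h$, and evolve-filter-relax (EFR) regularization with radius $\delta\le h$ and relaxation parameter $\chi$. Let $\mu=\chi\delta^2/\dt$. We prove that the nonlinear scheme inherits the decay rate if $\mu=O(h^2)$ and $\nu+\mu\ge\kappa_0h^2$, with $\kappa_0$ independent of $\nu$ and $h$. For velocity degree at least three, the EFR error is then $O(h^2)$ uniformly in time and in $\nu$. A variant that filters the tracking error converges exponentially with no plateau, and allows quadratic velocities in two dimensions. The order $h^2$ is sharp: for a uniform stream on lattice meshes with $\nu+\mu=o(h^2)$, no control that vanishes on a fixed slab gives uniform decay.
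\end{abstract}

\maketitle

\section{Introduction}

In flow control, actuators occupy a small part of the domain and the Reynolds number is large. At a fixed viscosity, local stabilization of the Navier-Stokes equations (NSE) by interior or boundary feedback is well understood; see \cite{BRS,BT,Ray} and, for recent quantitative and computational results, \cite{AFS,XXZ}. The constants in these results depend on the viscosity. In computations, moreover, the mesh seldom resolves the viscous scales, and the scheme is regularized. A common choice is the evolve-filter-relax (EFR) strategy \cite{ELN,FM}. Its relaxation parameter and filter radius are often taken as $\chi\sim\dt$ and $\delta\sim h$, to limit the added diffusion \cite{BQV,ELN}, and their tuning is still under study \cite{ISR}.

Strazzullo, Ballarin, Iliescu, and Canuto \cite{SBIC} combined feedback control with EFR. They proposed an a priori feedback law that converges exponentially at every Reynolds number, but acts on the whole domain. In their experiments, EFR speeds up the controlled flow at first and then stalls at a plateau. Their theory does not capture the benefit: the unfiltered scheme provably converges, while the bound for EFR \cite[Theorem 5]{SBIC} gives no convergence. This leaves two questions. Can a controlled simulation converge uniformly in the Reynolds number and in the mesh when the actuator is localized? If so, is filtering necessary, and how much of it?

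In this paper, we answer both questions for periodic flows. We assume that the desired state flushes the domain through the control region. For example, it may be any smooth, possibly unsteady flow whose streamwise velocity is bounded below by a positive constant, and the control region may be an arbitrarily thin cross-stream slab. The answer depends on a single number,
\[
\kappa=\frac{\nu+\chi\delta^2/\dt}{h^2}.
\]
\begin{itemize}
\item[$\circ$] Theorem \ref{th:cont} gives an explicit localized feedback law with any prescribed decay rate. The law and its basin of attraction do not depend on $\nu\in[0,\nu_0]$. No Riccati equation is solved.
\item[$\circ$] Theorem \ref{th:efr}, our main result, shows that the fully discrete nonlinear scheme inherits this rate when $\kappa\ge\kappa_0$ and the added viscosity $\chi\delta^2/\dt$ is $O(h^2)$. It holds on unstructured quasi-uniform meshes, for smooth data in a mesh-independent neighborhood of the desired state. For velocity degree $k\ge3$, the EFR error is $O(h^2)$ for all times, with no growing Gronwall factor. For $k$ at least the dimension, a balanced variant removes the plateau.
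\item[$\circ$] Theorem \ref{th:neg} shows that, for a uniform stream on lattice meshes, uniform decay is impossible if $\kappa\to0$. This holds for every control that vanishes on a fixed slab, however large, nonlinear, or mesh-dependent.
\end{itemize}
Thus, in this setting, the customary choice $\chi\sim\dt$, $\delta\sim h$ has the smallest order that works at all high Reynolds numbers.

Our results are local, use the full state, and do not cover walls. We use the midpoint rule and the energy, momentum, and angular momentum conserving (EMAC) form of the convection term \cite{CHOR}, with $\dt,\delta\le h$. They therefore complement the global results of \cite{SBIC}, which concern distributed control and a different scheme.

The closest earlier work concerns damped waves. Discretization creates waves with zero group velocity \cite{Tre}, these destroy uniform decay \cite{Zua}, and a numerical viscosity of order $h^2$ restores it for finite differences \cite{TZ}. This idea was extended to abstract damped systems, linear and nonlinear, whose undamped linear part is conservative \cite{APT,EZ}. Our problem is not of that type, since the desired state can feed energy to the error and the pressure couples the whole domain. For the NSE, Reynolds-robust error bounds are known on finite time intervals, e.g., for EMAC \cite{OR}, and uniformly in time with nudging distributed over the domain \cite{GN}. We know of no earlier bound that is uniform in time, mesh, and viscosity with a localized feedback, and of no matching lower bound on the filter.

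Several ingredients are classical. Flushing underlies the stabilization of the Euler equations in \cite{Cor} and the vanishing viscosity results in \cite{Bar,CG,GL}. Exponentially weighted energies are standard for hyperbolic systems \cite{CAB}, Carleman estimates for the pressure go back to \cite{FL}, and superapproximation to \cite{Ber,NS}. Our argument uses one weight both for the energy and for the Carleman estimate. It then shows that the discrete Leray projection respects this weight up to an error that a viscosity of order $h^2$ absorbs.

The paper proceeds as follows. Section \ref{sec:efr} presents the setting and the EFR strategy. Section \ref{sec:feedback} constructs the feedback law and studies it at the continuous and discrete levels. Section \ref{sec:main} proves convergence with EFR, and Section \ref{sec:neg} proves that the threshold is sharp. Section \ref{sec:concl} draws conclusions.

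\section{The Evolve-Filter-Relax (EFR) Strategy}\label{sec:efr}

\subsection{Navier-Stokes equations}
Let $\Omega=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\in\{2,3\}$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the $L^2$ product and norm, and $\Pi$ for the Leray projection. The controlled NSE are
\begin{equation}\label{eq:nse}
u_t-\nu\Delta u+u\cdot\nabla u+\nabla p=F+f,\qquad\nabla\cdot u=0,\qquad u(0)=u_0,
\end{equation}
where $\nu\ge0$ and the control $f$ is supported in a connected open set $\omega\subset\Omega$. A desired state $U$ is \emph{admissible} if the following conditions hold:
\begin{itemize}
\item[$\circ$] It solves \eqref{eq:nse} with $f=0$ and a pressure $P$. The fields $U$ and $\nabla P$, and each of their derivatives, are bounded on $[0,\infty)\times\Omega$.
\item[$\circ$] (Flushing.) There are $\varphi\in C^\infty(\Omega)$ and a compact set $\omega_0\subset\omega$ such that
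\begin{equation}\label{eq:flush}
U(t,x)\cdot\nabla\varphi(x)\ge1\qquad\text{for all }t\ge0,\ x\notin\omega_0 .
\end{equation}
\end{itemize}
We do not assume that $U$ is small or stable. The data $U,P,F$ may depend on $\nu$, provided that the bounds, $\varphi$, and $\omega_0$ do not. Constants $C,c>0$ never depend on time, on $\nu$, or on the discretization parameters $h,\dt,\delta,\chi$.

\begin{remark}[Examples]\label{rem:ex}
If $U_1\ge c>0$, then \eqref{eq:flush} holds for every slab $\omega=I\times\mathbb T^{d-1}$: take $\varphi=\varphi(x_1)$ with $\varphi'=1/c$ outside a compact subinterval of $I$.

It also holds if $U$ is steady and every streamline meets $\omega$. Indeed, every forward trajectory of the flow $X_t$ of $U$ then meets $\omega$, since otherwise its limit set would contain a streamline avoiding $\omega$. By compactness, there are $T>0$ and $0\le\theta\in C_c^\infty(\omega)$ with $T^{-1}\int_0^T\theta\circ X_t\,dt\ge1$. The function $\varphi=\int_0^T(1-t/T)\,\theta\circ X_t\,dt$ satisfies $U\cdot\nabla\varphi\ge1-\theta$.
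\end{remark}

\subsection{Finite element setting}
We consider a shape-regular, quasi-uniform family of periodic simplicial meshes of size $h$. Fix $k\ge2$. Let $X_h$ and $Q_h$ be the continuous $\mathbb P^k$ velocity and $\mathbb P^{k-1}$ pressure spaces, and let
\[
V_h=\{v\in X_h:\ (v,\nabla q)=0\ \ \forall q\in Q_h\}.
\]
We denote by $\Pi_h$ the $L^2$ projection onto $V_h$ and by $I_h$ the nodal interpolant. On $X_h$, we use the inverse inequalities $\norm{\nabla z}\le Ch^{-1}\norm z$ and $\norm z_{L^\infty}\le Ch^{-d/2}\norm z$.

For an edge $e$, let $t_e$ be a unit tangent and $\phi_e$ the product of the hat functions of its endpoints. For $q\in Q_h$, the field
\begin{equation}\label{eq:edge}
x_e=\phi_e\,(t_e\cdot\nabla q)\,t_e
\end{equation}
belongs to $X_h$. Norm equivalence on each element gives $(\sum_ex_e,\nabla q)\ge c\norm{\nabla q}^2$ and $\norm{\sum_ex_e}\le C\norm{\nabla q}$. This standard inf-sup property implies, for every $y\in L^2$,
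\begin{equation}\label{eq:dist}
\norm{y-\Pi_hy}\le C\inf_{x\in X_h}\norm{y-x}+C\sup_{q\in Q_h,\ \nabla q\ne0}\frac{|(y,\nabla q)|}{\norm{\nabla q}} .
\end{equation}

Define $A_h:V_h\to V_h$ by $(A_hz,v)=(\nabla z,\nabla v)$. For a divergence-free $y\in H^3$, let $R_hy\in V_h$ have the same mean as $y$ and satisfy $(\nabla(y-R_hy),\nabla v)=0$ for all $v\in V_h$. Then $A_hR_hy=-\Pi_h\Delta y$. By \eqref{eq:dist} and the inverse inequalities,
\begin{equation}\label{eq:ritz}
\norm{y-R_hy}_{H^1}\le Ch^2\norm y_{H^3},\qquad\norm{y-R_hy}_{W^{1,\infty}}\le Ch^{1/2}\norm y_{H^3}.
\end{equation}

We write the EMAC form \cite{CHOR} symmetrically in its first two arguments:
\[
c(a,b;v)=-\int_\Omega a\cdot\mathsf D(v)\,b\,dx,\qquad\mathsf D(v)=\tfrac12\big(\nabla v+\nabla v^T+(\nabla\cdot v)I\big).
\]
For divergence-free $a$ and $b$, we have $2c(a,b;v)=(a\cdot\nabla b+b\cdot\nabla a+\nabla(a\cdot b),v)$. For arbitrary fields, integration by parts and polarization give
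\begin{gather}
c(z,z;z)=0,\qquad2c(b,z;z)=-c(z,z;b),\label{eq:c1}\\
|c(b,z;v)|\le C\norm b_{W^{1,\infty}}\norm z_{H^1}\norm v,\qquad|c(z,z;v)|\le C\norm z_{L^\infty}\norm{\nabla z}\norm v.\label{eq:c2}
\end{gather}

\subsection{EFR algorithm}
Throughout the paper, $t_n=n\dt$ and
\[
0<\dt\le h,\qquad0\le\delta\le h,\qquad0\le\chi\le1,\qquad\mu=\chi\delta^2/\dt .
\]
Given $u_h^n\in V_h$, one EFR step reads as follows.
\begin{itemize}
\item[(I)] \emph{Evolve:} find $\widetilde u_h^{n+1}\in V_h$ such that, with $u_h^{n+1/2}=\frac12(u_h^n+\widetilde u_h^{n+1})$ and for all $v\in V_h$,
\[
\Big(\frac{\widetilde u_h^{n+1}-u_h^n}{\dt},v\Big)+\nu(\nabla u_h^{n+1/2},\nabla v)+c(u_h^{n+1/2},u_h^{n+1/2};v)=(F(t_{n+1/2}),v)+(f^n,v).
\]
\item[(II)] \emph{Filter:} $\overline u_h^{n+1}=G\widetilde u_h^{n+1}$, where $G=(I+\delta^2A_h)^{-1}$.
\item[(III)] \emph{Relax:} $u_h^{n+1}=(1-\chi)\widetilde u_h^{n+1}+\chi\overline u_h^{n+1}$.
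\end{itemize}
Steps (II) and (III) amount to $u_h^{n+1}=G_\chi\widetilde u_h^{n+1}$, where $G_\chi=I-\mu\dt\,A_hG$. Thus $\mu$ acts as an added viscosity, and $\chi=0$ gives the unfiltered Galerkin scheme. The operators $G$ and $G_\chi$ are symmetric and commute with $A_h$. Since $\delta\le h$, their spectra lie in $[c,1]$.

We also use a variant for which the discrete desired state is an exact solution. For a divergence-free field $y(t)$, put $y^n=R_hy(t_n)$, $y^{n+1/2}=\frac12(y^n+y^{n+1})$, and
\[
\mathcal R^n(y;v)=\Big(\frac{y^{n+1}-y^n}{\dt},v\Big)+\nu(\nabla y^{n+1/2},\nabla v)+c(y^{n+1/2},y^{n+1/2};v).
\]
The \emph{balanced EFR} (bEFR) scheme makes two changes. It replaces $(F(t_{n+1/2}),v)$ in step (I) by $\mathcal R^n(U;v)$, which is how the force associated with $U$ is discretized in \cite{SBIC}. It also filters the tracking error instead of the velocity:
\[
u_h^{n+1}=U^{n+1}+G_\chi(\widetilde u_h^{n+1}-U^{n+1}).
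\]

\section{A localized feedback control strategy for high Reynolds numbers}\label{sec:feedback}

\subsection{Continuous formulation}
We first turn $\varphi$ into a weight. We use two classical results.
\begin{itemize}
\item[$\circ$] \emph{H\"ormander's Carleman estimate} \cite[Section 3]{LL}. Let $\varphi$ be smooth, with $\nabla\varphi\ne0$ on the closure of an open set $O\subset\Omega$, and let $\psi=e^{\beta\varphi}$ with $\beta$ large. For all large $s$ and all $y\in H^2$ supported in $O$,
\begin{equation}\label{eq:carl}
s^3\norm{e^{s\psi}y}^2+s\norm{e^{s\psi}\nabla y}^2\le C\norm{e^{s\psi}\Delta y}^2 .
\end{equation}
\item[$\circ$] \emph{Spectral gap of the Witten Laplacian} \cite{HS,Wit}. If $\psi$ is a Morse function and $s$ is large, the number of eigenvalues of $-\Delta+s^2|\nabla\psi|^2+s\Delta\psi$ in $[0,1]$ equals the number of local maxima of $\psi$. If there is only one local maximum, it follows that
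\begin{equation}\label{eq:poinc}
\min_{a\in\mathbb R}\norm{e^{s\psi}(r-a)}\le\norm{e^{s\psi}\nabla r}\qquad\forall r\in H^1(\Omega).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:weight}
There are $\psi\in C^\infty(\Omega)$ and a compact set $\omega_1\subset\omega$ such that $U\cdot\nabla\psi\ge1$ on $O=\Omega\setminus\omega_1$, and \eqref{eq:carl} and \eqref{eq:poinc} hold for all large $s$.
\end{lemma}

\begin{proof}
By \eqref{eq:flush}, the critical points of $\varphi$ lie in $\omega_0$. After a perturbation compactly supported in $\omega$, we may assume that $\varphi$ is Morse. Since $\omega$ is connected, the critical points lie in the interior of a smoothly embedded closed ball in $\omega$, with coordinates $|y|\le1$.

Let $\vartheta(t)=\exp(-1/(1-t^2))$ for $0\le t<1$, extended by zero, and consider $\varphi+m\vartheta(|y|)$. Since $\vartheta''/|\vartheta'|\to\infty$ as $t\to1$, we can choose $t_1<1$ such that, on the shell $t_1\le|y|<1$,
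\[
|\nabla_y\varphi|\ge c,\qquad c\,\vartheta''>\norm{\nabla_y^2\varphi}_{L^\infty}|\vartheta'| .
\]
At a critical point in this shell, $m|\vartheta'|=|\nabla_y\varphi|\ge c$, so the radial second derivative is positive. For $m$ large, there is exactly one critical point in $|y|\le t_1$, and it is a nondegenerate maximum. A further $C^2$-small perturbation inside the ball gives a Morse function $\widetilde\varphi$ with one local maximum.

Add a constant so that $\widetilde\varphi\ge0$, and take $\psi=e^{\beta\widetilde\varphi}$ with $\beta\ge1$ large. Let $\omega_1$ contain $\omega_0$ and the supports of the perturbations.
\end{proof}

Fix $\sigma\in C_c^\infty(\omega;[0,1])$ equal to one near $\omega_1$. For $s>0$, define
\[
\rho=e^{-2s\psi},\qquad E(z)=\int_\Omega\rho|z|^2\,dx,\qquad Mz=\rho z+\nabla r[z],
\]
where $r[z]$ is the mean-zero solution of $-\Delta r=\nabla\rho\cdot z-\int_\Omega\nabla\rho\cdot z\,dx$. If $z$ is divergence-free, then $Mz=\Pi(\rho z)$. Let $\mathcal P_N$ be the projection onto the Fourier modes of wavenumber at most $N$. The feedback law is
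\begin{equation}\label{eq:law}
f=-K(u-U),\qquad Kz=\gamma\,\sigma\,\big(\rho z+\nabla\mathcal P_Nr[z]\big).
\end{equation}

\begin{theorem}\label{th:cont}
Let $U$ be admissible and $\lambda>0$. There are parameters $s,\gamma,N$ and constants $\nu_0,\eps,C>0$ with the following property. If $0\le\nu\le\nu_0$, $u_0$ is divergence-free, and $\norm{u_0-U(0)}_{H^6}\le\eps$, then
\begin{itemize}
\item[(i)] problem \eqref{eq:nse}, \eqref{eq:law} has a unique solution $u\in C([0,\infty);H^6)$,
\item[(ii)] and $\norm{u(t)-U(t)}_{H^m}\le Ce^{-\lambda t}\norm{u_0-U(0)}_{H^m}$ for $m\in\{0,6\}$ and $t\ge0$.
\end{itemize}
\end{theorem}

\begin{remark}[The structure of the law]
The first term of $K$ is a pointwise damping, as in the fringe method \cite{NNH}. The second has finite rank, independent of $\nu$, and accounts for the pressure. The parameters depend on $U$ only through $\varphi$, $\omega_0$, and $\sup_t\norm{U(t)}_{W^{1,\infty}}$. We do not claim that the gain $\gamma$ is small.
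\end{remark}

The proof rests on the next lemma. Transport gains a factor $s$ in the weighted energy, while the pressure costs only $s^{1/2}$.

\begin{lemma}\label{lem:key}
For every $\Lambda>0$, there are $s,\gamma,N$ such that, for all $t\ge0$ and all divergence-free $w\in H^1$,
\begin{equation}\label{eq:key}
(U\cdot\nabla w+w\cdot\nabla U+Kw,\,Mw)\ge\Lambda E(w).
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $C$ is independent of $s$, and $C_s$ may depend on it. Write
\[
v=Mw,\qquad E=E(w),\qquad Y=(\sigma v,v),\qquad\norm g_+=\norm{e^{s\psi}g},
\]
so that $\norm{\rho w}_+^2=E$. Let $r$ be $r[w]$ minus the optimal constant in \eqref{eq:poinc}. Choose smooth cutoffs $\eta_1,\eta_2$ with values in $[0,1]$ such that $\eta_1=1$ near $\omega_1$, $\eta_2=1$ near $\operatorname{supp}\eta_1$, and $\sigma=1$ on $\operatorname{supp}\eta_2$.

We apply \eqref{eq:carl} to $y=(1-\eta_1)r$. Since $\norm{\Delta r}_+^2\le Cs^2E$ and $\norm r_+\le\norm{\nabla r}_+$,
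\[
s^3\norm y_+^2+s\norm{\nabla y}_+^2\le Cs^2E+C\norm{\nabla r}_+^2 .
\]
We have $r=y$ outside $\operatorname{supp}\eta_1$, and on this support we use $\nabla r=v-\rho w$. Hence $\norm{\nabla r}_+^2\le\norm{\nabla y}_+^2+2E+C_sY$. For large $s$, the two inequalities give
\begin{equation}\label{eq:r}
\norm{\nabla r}_+^2\le CsE+C_sY,\qquad\norm y_+^2\le Cs^{-1}E+C_sY .
\end{equation}

Next, $\nabla\cdot w=0$ and $r=y$ on $\operatorname{supp}\nabla\eta_2$. By \eqref{eq:r} and Young's inequality,
\[
\int_\Omega\eta_2\rho|w|^2\,dx=(\eta_2w,v)+(w\cdot\nabla\eta_2,y)\le Cs^{-1/2}E+C_sY .
\]
Since $U\cdot\nabla\psi\ge1-C\eta_2$, it follows that
\[
(U\cdot\nabla w,\rho w)=s\int_\Omega(U\cdot\nabla\psi)\rho|w|^2\,dx\ge(s-Cs^{1/2})E-C_sY .
\]
The fields $U\cdot\nabla w$ and $w\cdot\nabla U$ have the same divergence, so $(U\cdot\nabla w,\nabla r)=(w\cdot\nabla U,\nabla r)$. The remaining convective terms therefore add up to $(w\cdot\nabla U,\rho w+2\nabla r)$. By \eqref{eq:r}, this is at most $Cs^{1/2}E+C_sY$ in absolute value.

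Finally, $\norm{\nabla(I-\mathcal P_N)r[w]}\le C_sN^{-1}\norm w$, so $(Kw,v)\ge\gamma Y-\gamma C_sN^{-1}E$. The left-hand side of \eqref{eq:key} is thus at least
\[
(s-Cs^{1/2}-\gamma C_sN^{-1})E+(\gamma-C_s)Y .
\]
We choose $s$, then $\gamma$, then $N$ sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
Let $C_*$ be a large absolute multiple of $\sup_t\norm{\nabla U(t)}_{L^\infty}$. For the rest of the paper, we fix $s,\gamma,N$ by Lemma \ref{lem:key} with
\[
\Lambda=6\lambda+8+C_* .
\]
Constants may now depend on these parameters. In particular, $E(z)$ is equivalent to $\norm z^2$, and $\norm{r[z]}_{H^2}\le C\norm z$.

The operator $K$ is bounded on every Sobolev space. Local existence, uniqueness, and continuation in $H^6$ thus follow from the usual energy method \cite[Chapter 3]{MB}. It remains to prove a priori estimates for $w=u-U$ while $\norm w_{H^6}$ is small.

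Suppose that a divergence-free field $y$ satisfies
\[
y_t-\nu\Delta y+(U+w)\cdot\nabla y+y\cdot\nabla U+Ky+\nabla q=g .
\]
We test with $My$. We have $-(\Delta y,My)=-(\Delta y,\rho y)\ge-CE(y)$ and
\[
|(w\cdot\nabla y,My)|=\Big|-\tfrac12\int_\Omega(w\cdot\nabla\rho)|y|^2\,dx+(y\cdot\nabla w,\nabla r[y])\Big|\le C\norm w_{W^{1,\infty}}E(y).
\]
For small $\nu$ and $\norm w_{H^6}$, Lemma \ref{lem:key} gives
\[
\tfrac12\tfrac d{dt}E(y)+(\Lambda-1)E(y)\le(g,My).
\]
The choice $y=w$, $g=0$ proves (ii) for $m=0$.

Now take $y=\partial^\alpha w$ with $|\alpha|=6$, and let $E_6=\sum_{|\alpha|=6}E(\partial^\alpha w)$. Then $g=g_1+g_2$, where $g_1$ collects the products of $\nabla U$ with sixth derivatives of $w$. The standard commutator estimate gives $\norm{g_2}\le C(\norm w_{H^5}+\norm w_{H^6}^2)$. The pointwise Cauchy-Schwarz inequality gives $\sum_\alpha(g_1,\rho y)\le C_*E_6$. Moreover, $\norm{\nabla r[y]}\le C\norm w_{H^5}$. By interpolation and smallness of $\norm w_{H^6}$,
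\[
\tfrac12\tfrac d{dt}E_6+(\Lambda-C_*-2)E_6\le C\norm w^2 .
\]
This proves (ii) for $m=6$. If $\eps$ is small, the assumed smallness persists by continuity, and the solution is global.
\end{proof}

\subsection{Discrete formulation}
At the discrete level, we use the same operator $K$:
\begin{equation}\label{eq:dlaw}
f^n=-K(u_h^{n+1/2}-U^{n+1/2}).
\end{equation}
For small $\dt$, step (I) has a solution by \eqref{eq:c1} and Brouwer's theorem. Our results hold for every solution.

The test function $Mz$ does not belong to $V_h$. The next lemma shows that $\Pi_h(\rho z)$ is close to it, even if $z$ oscillates at the grid scale.

\begin{lemma}\label{lem:comm}
Let $z\in V_h$ and $v=\Pi_h(\rho z)$. Then
\begin{equation}\label{eq:comm}
\norm{v-Mz}+h\norm{\nabla(v-Mz)}\le Ch\norm z,\qquad\norm{z-\Pi z}\le Ch\norm{\nabla z}.
\end{equation}
In particular, $\norm{\nabla(v-\rho z)}\le C\norm z$ and, for some $c_0>0$,
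\begin{equation}\label{eq:visc}
(\nabla z,\nabla v)\ge c_0\norm{\nabla z}^2-C\norm z^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $g$ in $X_h$ or $Q_h$, we have the superapproximation estimate \cite{Ber,NS}
\[
\norm{\rho g-I_h(\rho g)}+h\norm{\nabla(\rho g-I_h(\rho g))}\le Ch^2\norm g_{H^1}.
\]
It follows from the interpolation and inverse estimates on each element, since derivatives of $g$ above its degree vanish. Let $x\in X_h$ be the sum of $I_h(\rho z)$ and the Scott-Zhang interpolant of $\nabla r[z]$. Then
\[
\norm{Mz-x}+h\norm{\nabla(Mz-x)}\le Ch\norm z .
\]

The function $\nabla\cdot Mz-\rho\nabla\cdot z$ is constant. Hence, for $q\in Q_h$ with mean zero,
\[
|(Mz,\nabla q)|=|(z,\nabla(\rho q))|=|(z,\nabla(\rho q-I_h(\rho q)))|\le Ch\norm z\norm{\nabla q}.
\]
By \eqref{eq:dist}, $\norm{Mz-\Pi_hMz}\le Ch\norm z$. Also,
\[
\norm{\Pi_hMz-v}=\norm{\Pi_h\nabla(r[z]-I_hr[z])}\le Ch\norm z .
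\]
This bounds $\norm{v-Mz}$. The inverse inequality for $v-x$ bounds its gradient.

For the second estimate, write $z-\Pi z=\nabla\pi$, and let $\pi_h\in Q_h$ be the Scott-Zhang interpolant of $\pi$. Then $\norm{\nabla\pi}^2=-(\nabla\cdot z,\pi-\pi_h)\le Ch\norm{\nabla z}\norm{\nabla\pi}$. Finally, \eqref{eq:visc} follows from $\norm{\nabla v-\rho\nabla z}\le C\norm z$ and Young's inequality.
\end{proof}

For a reference field $b$, define
\[
\mathcal B(b;z,v)=\nu(\nabla z,\nabla v)+2c(b,z;v)+c(z,z;v)+(Kz,v).
\]

\begin{lemma}\label{lem:coer}
There are $\eps_0\in(0,1]$ and $C_0>0$ with the following property. Let $z\in V_h$ and $t\ge0$. If $h$, $\nu$, $\norm{b-U(t)}_{W^{1,\infty}}$, and $\norm z_{L^\infty}$ are at most $\eps_0$, then
\begin{equation}\label{eq:coer}
\mathcal B(b;z,\Pi_h(\rho z))\ge(\Lambda-1)E(z)+(c_0\nu-C_0h^2)\norm{\nabla z}^2 .
\end{equation}
\end{lemma}

\begin{proof}
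The matrix $\mathsf D(\rho z)-\rho\mathsf D(z)$ contains no derivative of $z$. For any Lipschitz field $a$, \eqref{eq:c1} gives
\begin{equation}\label{eq:bdd}
c(a,z;\rho z)=-\tfrac12c(z,z;\rho a)-\int_\Omega a\cdot\big(\mathsf D(\rho z)-\rho\mathsf D(z)\big)z\,dx .
\end{equation}
This is a quadratic form in $z\in H^1$, bounded by $C\norm a_{W^{1,\infty}}\norm z^2$. Since $\norm{r[z]}_{H^2}\le C\norm z$, the quadratic form
\[
\mathcal Q(z)=2c(U(t),z;Mz)+(Kz,Mz)-\Lambda E(z)
\]
is bounded on $L^2$ as well. Lemma \ref{lem:key} says that $\mathcal Q(\Pi z)\ge0$. By \eqref{eq:comm}, $\mathcal Q(z)\ge-Ch\norm{\nabla z}\norm z$. By \eqref{eq:c2} and \eqref{eq:comm}, replacing $Mz$ by $v=\Pi_h(\rho z)$ in $\mathcal Q$ changes it by at most $Ch\norm z_{H^1}\norm z$.

For the other convective terms, write $v=\rho z+(v-\rho z)$. Integration by parts gives $c(z,z;\rho z)=-\int_\Omega|z|^2z\cdot\nabla\rho\,dx$. With \eqref{eq:bdd} and $\norm{\nabla(v-\rho z)}\le C\norm z$, this yields
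\[
|c(b-U(t),z;v)|+|c(z,z;v)|\le C\big(\norm{b-U(t)}_{W^{1,\infty}}+\norm z_{L^\infty}\big)\norm z^2 .
\]
Adding $\nu$ times \eqref{eq:visc}, we obtain
\[
\mathcal B(b;z,v)\ge(\Lambda-C\eps_0)E(z)+c_0\nu\norm{\nabla z}^2-Ch\norm{\nabla z}\norm z .
\]
Young's inequality concludes the proof.
\end{proof}

\section{EFR stabilization for the localized feedback control}\label{sec:main}

The only unfavorable term in \eqref{eq:coer} is $-C_0h^2\norm{\nabla z}^2$. In this section, we show that the filter compensates for it. We write $w_h^n=u_h^n-U^n$ for the discrete tracking error.

\subsection{Convergence result}

\begin{theorem}\label{th:efr}
Let $U$ be admissible, let $\lambda>0$, and let $K$ be as in Theorem \ref{th:cont}. There are $\nu_0,\kappa_0>0$ and, for every $\kappa_1>0$, constants $h_0,\eps,C>0$ with the following property. Assume that $h\le h_0$, $0\le\nu\le\nu_0$, $\mu\le\kappa_1h^2$, and
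\begin{equation}\label{eq:thr}
\nu+\mu\ge\kappa_0h^2 .
\end{equation}
Let $u_0$ be divergence-free and $u_h^0\in V_h$, with
\begin{equation}\label{eq:data}
\norm{u_0-U(0)}_{H^6}\le\eps,\qquad\norm{u_h^0-R_hu_0}\le\eps h^{d/2}.
\end{equation}
With the feedback \eqref{eq:dlaw}, the following estimates hold for all $n\ge0$.
\begin{itemize}
\item[(i)] If $k\ge3$, every EFR solution satisfies
\begin{align*}
\norm{w_h^n}&\le C\big(e^{-\lambda t_n}\norm{w_h^0}+h^2\big),\\
\norm{u_h^n-u(t_n)}&\le C\big(e^{-\lambda t_n}\norm{u_h^0-R_hu_0}+h^2\big),
\end{align*}
where $u$ is the solution in Theorem \ref{th:cont}.
\item[(ii)] If $k\ge d$, every bEFR solution satisfies
\[
\norm{w_h^n}\le Ce^{-\lambda t_n}\norm{w_h^0}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[The role of $\chi$ and $\delta$]
The choice $\delta=h$, $\chi=\kappa_0\dt$ satisfies \eqref{eq:thr} for every $\nu\in[0,\nu_0]$, including the Euler case. No filter is needed if $\nu\ge\kappa_0h^2$. For $u_h^0=R_hu_0$, condition \eqref{eq:data} involves neither $h$ nor $\nu$. Part (i) bounds the EFR plateau by $O(h^2)$. Part (ii), which includes the $\mathbb P^2$--$\mathbb P^1$ pair in two dimensions, removes it.
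\end{remark}

\subsection{Stability}
We first show that the filter and relax steps dissipate the weighted energy, up to a lower order term.

\begin{lemma}\label{lem:filter}
There is $c_1>0$ such that, for all $z\in V_h$,
\[
E(G_\chi z)\le(1+C\mu\dt)E(z)-c_1\mu\dt\norm{\nabla z}^2 .
\]
\end{lemma}

\begin{proof}
Let $\overline z=Gz$ and $y=z-\overline z=\delta^2A_h\overline z$. Then
\[
E(G_\chi z)=E(z-\chi y)=E(z)-2\chi(\rho\overline z,y)-\chi(2-\chi)E(y).
\]
Moreover, $(\rho\overline z,y)=\delta^2(\nabla\overline z,\nabla\Pi_h(\rho\overline z))$. We apply \eqref{eq:visc} to $\overline z$, and use $\norm{\overline z}\le\norm z$ and $\norm{\nabla\overline z}\ge c\norm{\nabla z}$.
\end{proof}

Next, consider sequences $z^n,\widetilde z^{n+1}\in V_h$ that satisfy, with $z^{n+1/2}=\frac12(z^n+\widetilde z^{n+1})$,
\begin{equation}\label{eq:z}
\begin{aligned}
\Big(\frac{\widetilde z^{n+1}-z^n}{\dt},v\Big)+\mathcal B(b^n;z^{n+1/2},v)&=(g^n,v)\qquad\forall v\in V_h,\\
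z^{n+1}&=G_\chi\widetilde z^{n+1}+\dt\,\widehat g^n .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:stab}
There are $\kappa_0,\eps_1,C>0$ with the following property. Assume \eqref{eq:thr} and $h,\nu,\mu\le\eps_1$. Assume that $\norm{b^n-U(t_{n+1/2})}_{W^{1,\infty}}\le\eps_0$ and that $g^n,\widehat g^n\in V_h$ satisfy $\norm{g^n}+\norm{\widehat g^n}\le\tau$, for all $n$.
\begin{itemize}
\item[(i)] If $\norm{z^{j+1/2}}_{L^\infty}\le\eps_0$ for $j<n$, then $\norm{z^n}\le C(e^{-\lambda t_n}\norm{z^0}+\tau)$.
\item[(ii)] If $\norm{z^0}+\tau\le\eps_1h^{d/2}$, then $\norm{z^{j+1/2}}_{L^\infty}\le\eps_0/2$ for all $j$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Consider one step at which the $L^\infty$ bound holds, and write $z=z^{n+1/2}$ and $\widetilde z=\widetilde z^{n+1}$. We test \eqref{eq:z} with $\Pi_h(\rho z)$. The time difference gives $(E(\widetilde z)-E(z^n))/(2\dt)$. By Lemma \ref{lem:coer},
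\[
\frac{E(\widetilde z)-E(z^n)}{\dt}+2(\Lambda-2)E(z)+2(c_0\nu-C_0h^2)\norm{\nabla z}^2\le C\tau^2 .
\]
To replace $E(z)$ by $E(z^n)$, we use \eqref{eq:z}, \eqref{eq:c2}, the inverse inequality, and $\dt\le h$:
\[
\norm{z^n-z}=\tfrac12\norm{\widetilde z-z^n}\le C\big(\nu\norm{\nabla z}+h\norm z_{H^1}+h\tau\big).
\]
For small $h$, this gives $E(z^n)\le3E(z)+C(\nu^2+h^2)\norm{\nabla z}^2+C\tau^2$. Since $2(\Lambda-2)\ge12(\lambda+1)$, we obtain, for small $\nu$ and some $C_1>0$,
\begin{equation}\label{eq:s1}
E(\widetilde z)\le\big(1-4(\lambda+1)\dt\big)E(z^n)+\dt\,(C_1h^2-c_0\nu)\norm{\nabla z}^2+C\dt\,\tau^2 .
\end{equation}
For small $\mu$, Lemma \ref{lem:filter} and Young's inequality give
\begin{equation}\label{eq:s2}
E(z^{n+1})\le(1+\dt)^2E(\widetilde z)-c_1\mu\dt\norm{\nabla\widetilde z}^2+C\dt\,\tau^2 .
\end{equation}

Take $\kappa_0=C_1/c_0+18C_1/c_1$. By \eqref{eq:thr}, either $c_0\nu\ge C_1h^2$ or $c_1\mu\ge18C_1h^2$. In the first case, we drop the gradient terms and set $H^n=E(z^n)$. Then
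\begin{equation}\label{eq:s3}
H^{n+1}\le e^{-2\lambda\dt}H^n+C\dt\,\tau^2 .
\end{equation}
In the second case, we set $H^n=E(z^n)+8C_1\dt\,h^2\norm{\nabla z^n}^2$. We have
\[
\norm{\nabla z}^2\le\tfrac12\norm{\nabla z^n}^2+\tfrac12\norm{\nabla\widetilde z}^2,\qquad\norm{\nabla z^{n+1}}^2\le2\norm{\nabla\widetilde z}^2+C\tau^2 .
\]
Since $(1+\dt)^2\le4$, estimates \eqref{eq:s1} and \eqref{eq:s2} give
\[
H^{n+1}\le e^{-2\lambda\dt}E(z^n)+2C_1\dt\,h^2\norm{\nabla z^n}^2+\dt\,(18C_1h^2-c_1\mu)\norm{\nabla\widetilde z}^2+C\dt\,\tau^2 .
\]
This implies \eqref{eq:s3} once $e^{-2\lambda\dt}\ge1/4$. In both cases, $H^n$ is equivalent to $\norm{z^n}^2$, so iterating \eqref{eq:s3} proves (i).

(ii) We test \eqref{eq:z} with $z^{n+1/2}$ and use \eqref{eq:c1}. With no smallness assumption on $z^{n+1/2}$, this gives
\[
(1-C\dt)\norm{z^{n+1/2}}\le\norm{z^n}+\dt\,\tau .
\]
If the claim holds for $j<n$, then (i) and the inverse inequality yield
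\[
\norm{z^{n+1/2}}_{L^\infty}\le Ch^{-d/2}(\norm{z^0}+\tau)\le C\eps_1 .
\]
The induction closes if $\eps_1$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{th:efr}}
Applied directly to $w_h^n$, Proposition \ref{prop:stab} gives only a basin of radius $O(h^{d/2})$. We therefore first compare $u_h^n$ with the continuous controlled solution $u=U+w$.

For a divergence-free field $y(t)$, let $[y]=\sup_t\sum_{j=0}^3\norm{\partial_t^jy}_{H^{6-2j}}$. Theorem \ref{th:cont} and time differentiation of the equation for $w$ give $[w]\le C\eps$. Let the superscript $\circ$ denote evaluation at $t_{n+1/2}$. Taylor's formula, \eqref{eq:ritz}, the identity $A_hR_h=-\Pi_h\Delta$, and $\dt\le h$ give
\begin{equation}\label{eq:cons}
\begin{gathered}
\Big\|\frac{y^{n+1}-y^n}{\dt}-y_t^\circ\Big\|+\norm{y^{n+1/2}-y^\circ}_{H^1}+\norm{A_hy^{n+1/2}+\Pi_h\Delta y^\circ}\le Ch^2[y],\\
\norm{y^{n+1/2}-y^\circ}_{W^{1,\infty}}\le Ch^{1/2}[y],\qquad\norm{(I-G_\chi)y^n}\le C\mu\dt\,[y].
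\end{gathered}
\end{equation}
Moreover, for $v\in V_h$ and a scalar $q\in H^3$,
\begin{equation}\label{eq:press}
|(\nabla q,v)|=|(\nabla(q-I_hq),v)|\le Ch^{\min(k-1,2)}\norm{\nabla q}_{H^2}\norm v .
\end{equation}

Set $z^n=u_h^n-u^n$, $\widetilde z^{n+1}=\widetilde u_h^{n+1}-u^{n+1}$, and $b^n=u^{n+1/2}$, where $u^n=R_hu(t_n)$. For small $\eps$ and $h_0$,
\[
\norm{b^n-U^\circ}_{W^{1,\infty}}\le C(\eps+h^{1/2})\le\eps_0 .
\]

For EFR, \eqref{eq:z} holds with
\[
(g^n,v)=(F^\circ-Kw^{n+1/2},v)-\mathcal R^n(u;v),\qquad\dt\,\widehat g^n=-(I-G_\chi)u^{n+1}.
\]
By \eqref{eq:nse}, \eqref{eq:c2}, and \eqref{eq:cons}, we have $(g^n,v)=(\nabla q^\circ,v)+O(h^2)\norm v$, where $q=p-|u|^2/2$. If $k\ge3$, then \eqref{eq:press} and $\mu\le\kappa_1h^2$ allow us to take $\tau=Ch^2$.

For bEFR, \eqref{eq:z} holds with
\[
(g^n,v)=\mathcal R^n(U;v)-\mathcal R^n(u;v)-(Kw^{n+1/2},v),\qquad\dt\,\widehat g^n=-(I-G_\chi)w^{n+1}.
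\]
Since $c(u,u;v)-c(U,U;v)=c(u+U,w;v)$, every term contains a factor $w$. The same estimates give $(g^n,v)=(\nabla q^\circ,v)+O(\eps h^2)\norm v$, where now $q=p-P-(|u|^2-|U|^2)/2$ and $\norm{\nabla q}_{H^2}\le C\eps$. If $k\ge d$, then $\min(k-1,2)\ge d/2$, and we can take $\tau=C\eps h^{d/2}$.

In both cases, $\norm{z^0}+\tau\le\eps_1h^{d/2}$ for small $\eps$ and $h_0$. Proposition \ref{prop:stab} gives, for all $n$,
\[
\norm{z^{n+1/2}}_{L^\infty}\le\eps_0/2,\qquad\norm{z^n}\le C(e^{-\lambda t_n}\norm{z^0}+\tau).
\]
Together with \eqref{eq:ritz}, this proves the second estimate in (i).

Finally, the same computation with $w=0$ shows that $w_h^n$ satisfies \eqref{eq:z} with $b^n=U^{n+1/2}$. Here $\tau=Ch^2$ for EFR and $\tau=0$ for bEFR. Its midpoint values are $z^{n+1/2}+w^{n+1/2}$, and their $L^\infty$ norms are at most $\eps_0/2+C\eps\le\eps_0$. Proposition \ref{prop:stab}(i), applied to $w_h^n$, proves the two remaining estimates. \qed

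\section{Sharpness of the filtering threshold}\label{sec:neg}

In this section, we show that the order $h^2$ in \eqref{eq:thr} cannot be lowered by any choice of localized control. Let $U=e_1$ and $F=0$. For this uniform stream, EFR and bEFR coincide. Let $\mathcal T$ be any $\mathbb Z^d$-periodic conforming triangulation of $\mathbb R^d$. We use the \emph{lattice meshes} $\ell\mathcal T$, where $1/\ell$ is a large even integer, so that $h$ is a fixed multiple of $\ell$. Let $\Sigma=J\times\mathbb T^{d-1}$, where $J$ is a nonempty open interval.

\begin{theorem}\label{th:neg}
Let $k\ge2$. There are $h_0,C>0$ and, for each lattice mesh with $h\le h_0$, a nonzero $\zeta_h\in V_h$ with the following property. Let $\nu\ge0$, let $w_h^0$ be a multiple of $\zeta_h$, and let $f^n\in L^2$ be any controls that vanish in $\Sigma$.
\begin{itemize}
\item[(i)] Every EFR solution satisfies, with $W_n=\max_{j\le n}\norm{w_h^j}$,
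\begin{equation}\label{eq:lower}
\norm{w_h^n}\ge\tfrac12\norm{w_h^0}-Ct_n\Big(\frac{\nu+\mu}{h^2}+h+\frac{W_n}{h}\Big)W_n .
\end{equation}
\item[(ii)] Suppose that $(\nu+\mu)/h^2\to0$ along a sequence $h\to0$, and that $\norm{w_h^0}=h^{7/4}$. Then there are no constants $C',\lambda>0$ such that
\[
\norm{w_h^n}\le C'\big(e^{-\lambda t_n}\norm{w_h^0}+h^2\big)
\]
for all $n$ and all $h$ in the sequence.
\end{itemize}
\end{theorem}

\begin{remark}
By Remark \ref{rem:ex}, $U$ is admissible for any slab $\omega$ disjoint from $\Sigma$. For small $h$, the data in (ii) satisfy \eqref{eq:data} with $u_0=U$. Hence both parts of Theorem \ref{th:efr} fail below the threshold, although the continuous problem is stabilized uniformly in $\nu$. The case $\chi=0$ also concerns the adaptive EFR of \cite{SBIC}, which switches the filter off below a fixed tolerance. That remedy for the plateau does not carry over to this localized problem when $\nu=o(h^2)$.
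\end{remark}

The obstruction is a discrete wave packet that does not move with the stream. We construct it so that it lies exactly in $V_h$ and has exactly compact support. Let $a(z,v)=2c(U,z;v)$. By \eqref{eq:c1}, this form is skew-symmetric. We extend $a$ and $(\cdot,\cdot)$ sesquilinearly to complex fields.

\begin{lemma}\label{lem:packet}
For small $h$, there are $\xi_h\in\mathbb R$ and $\zeta\in V_h+iV_h$, supported in $\Sigma$, such that $\norm\zeta=1$, $\norm{\nabla\zeta}_{L^\infty}\le Ch^{-1}$, and
\[
|a(\zeta,v)-i\xi_h(\zeta,v)|\le Ch\norm v\qquad\forall v\in V_h .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Bloch symbols.} In the variable $y=x/\ell$, consider finite element functions that change sign under translation by $e_2$ and, if $d=3$, are invariant under translation by $e_3$. Such a function is determined by the sequence of its nodal values in the cells $je_1+[0,1)^d$, $j\in\mathbb Z$.

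Evaluate the functionals $(z,\cdot)$, $a(z,\cdot)$, and $(z,\nabla\,\cdot)$ on the nodal basis functions of these cells. This defines three matrix Laurent polynomials in the shift $(Sz)_j=z_{j+1}$. Denote their values at $S=e^{i\theta}$ by $\mathsf M(\theta)$, $\mathsf A(\theta)$, and $\mathsf B(\theta)$. Then $\mathsf M$ is Hermitian positive definite, $\mathsf A$ is skew-Hermitian, and $\mathsf B^*$ is the symbol of $q\mapsto(\nabla q,\cdot)$.

The matrix $\mathsf B(\theta)^*$ is injective for every $\theta$. Indeed, testing a pressure in its kernel with the fields \eqref{eq:edge} gives $\nabla q=0$, and the sign change gives $q=0$. Also, $\ker\mathsf B(\theta)\ne\{0\}$, since a cell has more velocity than pressure unknowns.

\emph{Step 2: zero group velocity.} Let $\mathsf P(\theta)$ be the orthogonal projection onto $\ker(\mathsf B\mathsf M^{-1/2})$, and set
\[
\mathsf H=\mathsf P\big(mI-i\mathsf M^{-1/2}\mathsf A\mathsf M^{-1/2}\big)\mathsf P,
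\]
with $m$ so large that the middle factor is positive definite. This family is Hermitian, periodic, and real-analytic. Its largest eigenvalue is positive and attains a maximum at some $\theta_0$.

By Rellich's theorem \cite[Chapter II, Section 6]{Kato}, an analytic Hermitian family in one real parameter has local analytic branches of eigenvalues and eigenvectors. Choose an eigenvalue branch $m+\xi(\theta)$ through the maximum. Then $\xi'(\theta_0)=0$. Its eigenvector lies in the range of $\mathsf P$. Multiplying it by $\mathsf M^{-1/2}$, we obtain analytic vectors $Z(\theta)\ne0$ and $Q(\theta)$ with
\[
\mathsf BZ=0,\qquad(\mathsf A-i\xi\mathsf M)Z=\mathsf B^*Q .
\]

\emph{Step 3: compact support.} Let $D=\det(\mathsf B\mathsf B^*)>0$. The matrix $\mathsf N=DI-\mathsf B^*\operatorname{adj}(\mathsf B\mathsf B^*)\mathsf B$ is a trigonometric polynomial, with $\mathsf B\mathsf N=0$ and $\mathsf NZ=DZ$. Choose vector trigonometric polynomials $T$ and $Q^\sharp$ that have the same values and first derivatives at $\theta_0$ as $Z/D$ and $Q$. Put $Z^\sharp=\mathsf NT$. Then $\mathsf BZ^\sharp=0$ identically, and
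\[
(\mathsf A-i\xi(\theta_0)\mathsf M)Z^\sharp-\mathsf B^*Q^\sharp
\]
vanishes to second order at $\theta_0$. As a Laurent polynomial in $S$, it is divisible by $(S-e^{i\theta_0})^2$.

Take $0\ne\eta\in C_c^\infty(J)$ and $g_j=e^{ij\theta_0}\eta(j\ell)$, so that $(S-e^{i\theta_0})^2g=O(\ell^2)$. Let $\zeta$ and $q$ have the nodal values $Z^\sharp(S)g$ and $Q^\sharp(S)g$. They are well defined on $\Omega$ because $1/\ell$ is even, and they are supported in $\Sigma$ for small $\ell$. Since $\mathsf BZ^\sharp=0$, we have $\zeta\in V_h+iV_h$. Its nodal values are $Z(\theta_0)g_j+O(\ell)$, so $\norm\zeta\ge c$ and $\norm{\nabla\zeta}_{L^\infty}\le C\ell^{-1}$.

Set $\xi_h=\xi(\theta_0)/\ell$. In the variable $x$, the functional
\[
v\mapsto a(\zeta,v)-i\xi_h(\zeta,v)-(\nabla q,v)
\]
is $\ell^{d-1}O(\ell^2)$ on each nodal basis function. Hence it is bounded by $C\ell\norm v_{L^1}\le Ch\norm v$ on $X_h$. The last term vanishes on $V_h$, and it remains to normalize $\zeta$.
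\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
After multiplying $\zeta$ by $i$ if necessary, $\zeta_h=\operatorname{Re}\zeta$ has norm at least $1/2$. Let $\widetilde w_h^{n+1}=\widetilde u_h^{n+1}-U$, $\alpha^n=(w_h^n,\zeta)$, and $\widetilde\alpha^{n+1}=(\widetilde w_h^{n+1},\zeta)$. Then $|\alpha^0|\ge\frac12\norm{w_h^0}$ and $|\alpha^n|\le\norm{w_h^n}$. Since $w_h^{n+1}=G_\chi\widetilde w_h^{n+1}$, we also have $\norm{\widetilde w_h^{n+1}}\le CW_{n+1}$.

We test step (I) with $\zeta$. The control disappears because $\zeta$ is supported in $\Sigma$. For $z=u_h^{n+1/2}-U$, skew-symmetry and Lemma \ref{lem:packet} give $a(z,\zeta)=i\xi_h(z,\zeta)+O(h)\norm z$. Moreover,
\[
\nu|(\nabla z,\nabla\zeta)|\le C\nu h^{-2}\norm z,\qquad|c(z,z;\zeta)|\le Ch^{-1}\norm z^2 .
\]
Therefore
\[
\Big|\big(1+\tfrac i2\xi_h\dt\big)\widetilde\alpha^{n+1}-\big(1-\tfrac i2\xi_h\dt\big)\alpha^n\Big|\le C\dt\Big(\frac\nu{h^2}+h+\frac{W_{n+1}}h\Big)W_{n+1}.
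\]
The two coefficients on the left have the same modulus, which is at least one. The filter and relax steps give $|\alpha^{n+1}-\widetilde\alpha^{n+1}|\le C\dt\,\mu h^{-2}W_{n+1}$. Summing the resulting lower bounds for $|\alpha^{n+1}|-|\alpha^n|$ proves (i).

For (ii), suppose that $C'$ and $\lambda$ exist. Choose $T$ with $C'e^{-\lambda T}\le1/4$, and $n$ with $T\le t_n\le T+1$. Then $W_n\le2C'h^{7/4}$. Dividing \eqref{eq:lower} by $h^{7/4}$ gives
\[
\tfrac14+C'h^{1/4}\ge\tfrac12-2CC'(T+1)\Big(\frac{\nu+\mu}{h^2}+h+2C'h^{3/4}\Big).
\]
This is false for small $h$ in the sequence.
\end{proof}

\section{Conclusions}\label{sec:concl}

For periodic flows near a smooth flushing state, we constructed an explicit localized feedback law whose gain, decay rate, and basin are uniform for small viscosity. Its Taylor-Hood EMAC discretization inherits the rate on unstructured quasi-uniform meshes when $\nu+\chi\delta^2/\dt\ge\kappa_0h^2$ and the added viscosity is $O(h^2)$. Standard EFR does so up to an $O(h^2)$ plateau for $k\ge3$, and balanced EFR does so with no plateau for $k\ge d$. For a uniform stream on lattice meshes, no control that leaves a slab untouched can replace the missing dissipation when $\nu+\chi\delta^2/\dt=o(h^2)$. The scaling $\chi\sim\dt$, $\delta\sim h$, usually adopted to avoid excess diffusion, is therefore also of the smallest order that works for this whole class of flows and meshes.

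Several questions remain. No-slip walls are the most important, since flushing degenerates there. We have also not determined the best constant $\kappa_0$, or whether specially graded meshes can do with less filtering. Finally, it would be useful to find the corresponding threshold for reduced order models, where no mesh size is available.

\end{document}
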